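# Does the Benefit of Fine-grained Labels Survive a New Head?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong et al. (2024) use a hierarchical multi-view data model to show that fine-grained labels make a network learn rare subclass features. Their proof keeps the pretraining head, whereas transfer learning discards it. We ask how much of the benefit remains in the backbone. On the noiseless model, we find every global minimizer of weight-decayed cross-entropy for a two-layer convolutional ReLU network with both layers trained. This gives the exact amount of distracting signal that the transferred classifier tolerates on hard samples. With $k$ subclasses per superclass and polynomially small weight decay, the tolerance is $1/k$ after coarse pretraining. After fine-grained pretraining it is $\Theta(1)$ with the old head, but only $\Theta(k^{-3/4})$ with a new one. Changing the granularity or lowering the weight decay raises it to at most $O(k^{-1/4})$. Down-weighting the opposite superclass in the softmax restores constant tolerance for linear probing, with a sharp transition at weight $(2k)^{-1/2}$.

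## 1 Introduction

We study what a backbone retains from fine-grained pretraining. A network that is meant to tell cats from dogs is often first trained to tell breeds apart. Its breed classifier, the *head*, is then removed, and a new cat-versus-dog head is trained.

Hong et al. (2024) give a theory of why breed labels help. Each training image contains a *common* feature of its species and a *rare* feature of its breed. Coarse labels teach the network mainly the common features. Fine labels teach it both kinds, so it also succeeds on *hard* samples, in which the common feature is missing.

Their theorem predicts the species from the largest pretrained breed output. It therefore uses the old head together with the map from breeds to species. Their experiments transfer only the backbone.

### 1.1 Goal of this paper

> **Theoretical question.** How much of the benefit of fine-grained labels is left once the pretraining head is thrown away?

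We retain their controlled setting, with no input shift between pretraining and target training, aligned label spaces, and correct labels. To separate backbone from head, we let all classes share the hidden neurons and we train both layers.

### 1.2 Main results and contributions

A hard sample contains a rare feature of its own class and $\varepsilon$ times the common feature of the wrong class. Each classifier we study has a sharp *tolerance*: its error on hard samples is $0$ for smaller $\varepsilon$ and $1$ for larger $\varepsilon$.

The table gives the tolerances when each superclass has $k$ subclasses, grouped evenly into $g$ pretraining labels. The weight decay and the final finetuning loss are inverse polynomial in $k$.

| Pretraining labels | Head kept | New head, linear probe | New head, finetuned |
|---|---|---|---|
| Coarse, $g=1$ | $1/k$ | $1/k$ | $1/k$ |
| $2\le g\le k$ | $\Theta(1)$ | $\Theta(k^{-1/4}g^{-1/2})$ | $\Theta(k^{-1/4}g^{-1/2})$ |
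| Fine, $g=k$ | $\Theta(1)$ | $\Theta(k^{-3/4})$ | $\Theta(k^{-3/4})$ |
| Fine, reweighted softmax | $\Omega(1)$ | $\Theta(1)$ | $\Theta(k^{-1/2})$ |

Fine labels thus gain a factor of order $k$, of which only $k^{1/4}$ survives a new head. Two ideas underlie the results.

1. *Common-feature leakage.* Every optimal neuron detects the rare features of one label and also responds to the common feature. A coarse head adds up these leaks over all labels. For $g=k$ each kernel is asymptotically parallel to a rare feature, yet the common feature dominates the probe. Showing that neurons have learned a feature is therefore not enough to establish transfer.
2. *An exact optimality certificate.* One algebraic identity determines all global minimizers of the nonconvex pretraining objective, for every finite $k$ and every width of at least $2g$.

## 2 Related Work

### 2.1 The setting compared to the literature

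The closest work is Hong et al. (2024), whose data model extends that of Allen-Zhu and Li (2023). They analyze SGD with a frozen head and separate neurons for each class. The factor $1/k$ for coarse labels and the success of the retained head are their findings, which we recover for our learner. A remark in their Appendix G.4 suggests that the learned features also account for linear probing. That is the step we examine.

Pirovano et al. (2025) compare fine and coarse training empirically, also keeping the fine head. Ruan et al. (2026) compare optimizers for one linear layer on similar hierarchical features. Kumar et al. (2022) show that finetuning can distort good features. Our main loss occurs even with a frozen backbone.

Dang et al. (2024) and Hong and Ling (2024) solve cross-entropy models with nonnegative features and a penalty on *activations*. They obtain orthogonal class means. With a penalty on *weights* and hierarchical inputs, the geometry is very different: in the third row of the table, sibling class means have cosine $1-\Theta(k^{-1/2})$.

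### 2.2 The analytic tools compared to the literature

Certifying global optimality through an inequality for a single neuron is a standard method (Bach, 2017; Haeffele and Vidal, 2017). Sahiner et al. (2021) show that it leads to copositive programs for vector-valued ReLU networks. Morwani et al. (2024) use related duality arguments to solve algebraic tasks. Our contribution is the explicit solution for hierarchical data and its consequences for transfer. The conserved quantity in our finetuning analysis is of the type studied by Du et al. (2018).

### 2.3 Relation to empirical results

You et al. (2020) find that reusing the pretrained head improves transfer, which agrees with our separation. Hong et al. (2024) observe that transfer error is not monotone in granularity. Our model produces non-monotonicity without label noise or scarce data, although we do not claim to predict their optimum. Kirichenko et al. (2023) find that retraining the last layer often restores robustness. Theorem 5.1 gives an exact limit to that remedy here. Our reweighted loss is a pairwise margin loss in the sense of Menon et al. (2021).

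## 3 Notations and Intuitions

### 3.1 Notations and transfer schemes

A network outputs $Ah(X)$, where $h$ is the backbone and $A$ is the head. We identify the superclasses $\pm$ with $\pm1$, and write $\asymp$ for equality up to constant factors. We compare three ways to predict the superclass.

1. **Head kept.** Return the superclass of the largest pretrained output.
2. **Linear probe.** Return the sign of $\langle\varphi,h(X)\rangle$. Here $\varphi$ minimizes the mean logistic loss on the coarsely labeled training set plus $\frac{\lambda'}2\|\varphi\|^2$, for any $\lambda'>0$.
3. **Finetuning.** Start from $\varphi=0$. Run gradient flow on the unregularized logistic loss in both layers until the training margin reaches $M>0$.

### 3.2 Intuition: why a new head loses the rare features

Suppose each of $g$ cat neurons responds with strength $1$ to its own breed features and with strength $t$ to the common cat feature. A new cat-versus-dog head sums these neurons. It counts a breed feature once and the common feature $g$ times, so its tolerance is $1/(gt)$.

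Weight decay makes $gt$ large. To push the dog outputs down on a cat, the network can tilt its head by an amount $x$, or increase the summed response $S=1+gt$. The two effects multiply while their costs add. The second is cheap because $k$ subclasses share one common feature. Heuristically, the network minimizes $x^2+2S^2/k$ subject to $xS=D$, where $D$ is the required separation. This gives $S\asymp k^{1/4}\sqrt D$. The proofs confirm this, with $D\asymp g$ for polynomially small weight decay.

## 4 Problem Formulation

### 4.1 Data model

**Definition 4.1 (Features and samples).** Let $k\ge2$. The common features $v_y$ and rare features $v_{y,c}$, for $y\in\{+,-\}$ and $c\in[k]$, are orthonormal in $\mathbb R^d$. The *easy* and *$\varepsilon$-hard* samples of subclass $(y,c)$ are the pairs of patches
$$X_{y,c}=(v_{y,c},\,v_y),\qquad X^\varepsilon_{y,c}=(v_{y,c},\,\varepsilon v_{-y}),\qquad \varepsilon\ge0.$$
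All training uses the $2k$ easy samples with equal weights.

This is the model of Hong et al. with the noise removed and repeated patches merged. Appendix D restores the noise for fixed $k$.

**Definition 4.2 (Granularity).** Let $g$ divide $k$ and put $n=k/g$. Split the subclasses of each superclass into $g$ groups of size $n$. The pretraining label of $X_{y,c}$ is $\ell(y,c)=(y,G)$, where $G$ is the group containing $c$. We write $\ell\in y$ when label $\ell$ lies in superclass $y$.

**Definition 4.3 (Tolerance).** A classifier has tolerance $\varepsilon^*$ if it is correct on all easy samples, correct on all $\varepsilon$-hard samples for $\varepsilon<\varepsilon^*$, and wrong on all of them for $\varepsilon>\varepsilon^*$. The tolerances of the three schemes are denoted $\varepsilon_{\rm keep}$, $\varepsilon_{\rm probe}$ and $\varepsilon_{\rm ft}$.

### 4.2 The learner

The backbone has kernels $w_1,\dots,w_m$, the rows of $W$, and computes
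$$h_j(X)=\sum_{x\in X}\sigma(\langle w_j,x\rangle).$$
Here $\sigma$ is the ReLU. We take $\sigma'(0)=0$, so an inactive coordinate receives no loss gradient. For a label $\ell\in y$, the loss is
$$L(z;\ell)=\log\Big(\sum_{\ell'\in y}e^{z_{\ell'}}+\omega\sum_{\ell'\notin y}e^{z_{\ell'}}\Big)-z_\ell .$$
Ordinary cross-entropy is the case $\omega=1$. Pretraining minimizes
$$J(A,W)=\frac1{2k}\sum_{y,c}L\big(Ah(X_{y,c});\ell(y,c)\big)+\frac\lambda2\big(\|A\|_F^2+\|W\|_F^2\big).$$

Throughout, $m\ge2g$, $0<\lambda\le1/(4k)$ and $0<\omega\le1$, with $\omega=1$ when $g=1$. We put
$$\gamma=1-\frac1g,\qquad \Lambda=\log\frac1{\lambda\sqrt n}\ \ge\ \log(4\sqrt k).$$

## 5 Theoretical Results and Proof Strategy

### 5.1 Main results

**Theorem 5.1 (The pretrained backbone).** There is a number $t=t(k,g,\lambda,\omega)>0$ such that every global minimizer of $J$ has the following properties.

1. Each nonzero kernel is a positive multiple of $\hat w_\ell=\sum_{c\in G}v_{y,c}+t\,v_y$ for some label $\ell=(y,G)$, and every label occurs.
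2. The linear probe has tolerance $\varepsilon_{\rm probe}=1/(gt)$.
3. If $\varepsilon\ge1/(gt)$, no affine function of $h$ has positive margin on all easy and all $\varepsilon$-hard samples.
4. If $g=1$, then $\varepsilon_{\rm keep}=\varepsilon_{\rm probe}=1/k$. If $g\ge2$, then $\varepsilon_{\rm keep}>\varepsilon_{\rm probe}>1/k$.

Moreover, let $m=2g$. Initialize $A=I$, and let $w_\ell$ be the mean of $v_y+v_{y,c}$ over label $\ell$ minus its mean over all samples. Then gradient descent with any sufficiently small step size converges to a global minimizer.

Part 3 shows that the limit lies in the representation. Adding hard samples to the probe's training set cannot remove it. The next three theorems also hold for every global minimizer.

**Theorem 5.2 (Ordinary cross-entropy).** Let $\omega=1$, $g\ge2$ and $D=1+\frac{g\log k}{2\Lambda}$. As $k\to\infty$, uniformly in $g$ and $\lambda$,
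$$\varepsilon_{\rm keep}=(1+o(1))\frac{g-1}{D}\ge\frac13-o(1),\qquad \varepsilon_{\rm probe}=(1+o(1))\Big(\frac{2\gamma}k\Big)^{1/4}\frac1{\sqrt D}.$$

Thus $\varepsilon_{\rm probe}\le(1+o(1))(2/k)^{1/4}$ for every $g$ and $\lambda$. If $\lambda=k^{-r}$ with $r>1$ fixed, then $D\asymp g$. The probe's tolerance then jumps from $1/k$ to order $k^{-1/4}$ at $g=2$, and falls to order $k^{-3/4}$ at $g=k$. The retained head suffers no such decline.

**Theorem 5.3 (Reweighted cross-entropy).** Let $g=k$, $\lambda=k^{-r}$ and $\omega=\kappa/\sqrt{2k}$, with $r>1$ and $\kappa>0$ fixed. As $k\to\infty$,
$$\varepsilon_{\rm probe}=(1+o(1))\begin{cases}\kappa^{-2}-1,&\kappa<1,\\[2pt] \big(\sqrt2\,r\log k/\log\kappa\big)^{1/2}\,k^{-3/4},&\kappa>1.\end{cases}$$

Changing one weight in the loss by a constant factor therefore changes the tolerance by a power of $k$.

**Theorem 5.4 (Finetuning).** For every $M>0$ we have $\varepsilon_{\rm ft}\le\varepsilon_{\rm probe}$, with equality when $g=1$. For $g\ge2$, with absolute constants,
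$$\frac{\varepsilon_{\rm ft}}{1+\varepsilon_{\rm ft}}\asymp\Big((1+gt)^2+\frac{\sqrt{gk}\,M}{\Lambda}\Big)^{-1/2}+\frac1{gk}.$$

Taking $M\asymp\Lambda\asymp\log k$ gives the last column of the table.

### 5.2 Proof strategy: certifying the leak

**A symmetric candidate.** With one neuron per label, stationarity reduces to four scalar equations (Appendix A).

**No other neuron helps.** We linearize the loss at the candidate. The excess cost of any neuron splits into nonnegative terms. They penalize mixing superclasses, mixing sibling labels, and any leak other than $t$. Hence all minimizers arise from the candidate by splitting neurons (Appendix B).

**From the leak to the tolerance.** The scalar equations determine $gt$, and with it all three tolerances (Appendix C).

## 6 Discussion

*Q: Would separate detectors for common and rare features avoid the problem?*

A: Not by themselves. Idealize the detectors of Hong et al. as $h(v_{y,c})=\rho e_{y,c}$ and $h(v_y)=\tau\sum_c e'_{y,c}$, with $\rho\asymp\tau$ and all the vectors $e,e'$ orthonormal. By symmetry the probe is a positive multiple of $\sum_{y,c}y\,h(X_{y,c})$. Its responses to a rare and a common feature are in the ratio $\rho^2:k^2\tau^2$, so its tolerance is $\Theta(k^{-2})$. This does not contradict their theorem, which keeps the head.

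*Q: Is the ReLU needed for the gain that does survive?*

A: Yes. Suppose $\sigma$ is the identity. The vector $v_y-\sum_cv_{y,c}$ is orthogonal to the patch sum of every training sample. Weight decay therefore forces $Wv_y=\sum_cWv_{y,c}$, whatever the labels. The means of $y\,h$ over easy and hard samples are then $\frac12(1+\frac1k)$ and $\frac12(\frac1k-\varepsilon)$ times $W(v_+-v_-)$. No affine head can have tolerance above $1/k$.

*Q: What is not proved?*

A: The convergence result uses a structured initialization and gives no rate. The noisy result takes $d\to\infty$ with $k$ fixed, whereas Hong et al. let $k$ grow with $d$. The $k^{-1/4}$ ceiling is proved for equal groups and two layers. Unequal groups and deeper backbones remain open, and we report no experiments.

## 7 Conclusion

In this model, most of the benefit of fine-grained labels depends on the head that transfer learning removes. Weight decay spreads the common feature over all rare-feature detectors, and a new head collects it again. Reweighting the softmax below a sharp threshold suppresses this leak and gives a linear probe constant tolerance.

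# Appendix

## A Setup: Symmetric Networks

Index $\mathbb R^{2g}$ by labels. Let $\mathbf 1_y$ be the indicator of the labels in $y$, and put $s=\mathbf 1_+-\mathbf 1_-$. Define orthogonal projections $P$ and $Q$ by
$$Pe_\ell=e_\ell-\mathbf 1_y/g\quad(\ell\in y),\qquad Q=ss^\top/(2g).$$
Then $PQ=0$ and $P+Q=I-\mathbf 1\mathbf 1^\top/(2g)$. For $\ell\in y$,
$$\|Pe_\ell\|^2=\gamma,\quad \|Qe_\ell\|^2=\tfrac1{2g},\quad P\mathbf 1_y=0,\quad Q\mathbf 1_y=-Q\mathbf 1_{-y}=gQe_\ell .$$

The *symmetric network* with positive parameters $(a,b,\rho,\tau)$ has one neuron per label $\ell=(y,G)$, with
$$A^\circ=aP+bQ,\qquad w^\circ_\ell=\rho\sum_{c\in G}v_{y,c}+\tau v_y.$$
For $\ell=\ell(y,c)$, its backbone gives
$$h^\circ(X_{y,c})=\rho e_\ell+\tau\mathbf 1_y,\qquad h^\circ(X^\varepsilon_{y,c})=\rho e_\ell+\varepsilon\tau\mathbf 1_{-y}.\tag{1}$$
Its training logits are $z^\circ_\ell=\alpha Pe_\ell+\beta Qe_\ell$, where $\alpha=a\rho$ and $\beta=b(\rho+g\tau)$. When $g=1$ we have $P=0$. In that case we delete the parameter $a$ and its equations, and set $\alpha=0$.

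The correct logit exceeds each sibling logit by $\alpha$. Each sibling logit exceeds each logit of the other superclass by $u=(\beta-\alpha)/g$. Put
$$\nu=\omega e^{-u},\qquad Z=e^\alpha-1+g(1+\nu).$$
The weighted softmax assigns probabilities $e^\alpha/Z$, $1/Z$ and $\nu/Z$ to these three kinds of label. Hence
$$-\nabla L(z^\circ_\ell;\ell)=Re_\ell,\qquad R=pP+qQ,\qquad p=\frac{g(1+\nu)}Z,\quad q=\frac{2g\nu}Z.\tag{2}$$

By (1) and (2), the negative gradient of the mean loss in $A$ is $\frac1{2g}\big(p\rho P+q(\rho+g\tau)Q\big)$. In each active rare coordinate of $w_\ell$ it is $\frac1{2k}\big(\gamma pa+\frac{qb}{2g}\big)$. In the active common coordinate it is $\frac{qb}{4g}$. With $\mu=2g\lambda$, the stationarity equations are therefore
$$\mu a=p\rho,\qquad \mu b=q(\rho+g\tau),\qquad \mu n\rho=\gamma pa+\frac{qb}{2g},\qquad \mu\tau=\frac{qb}2.\tag{3}$$
Note that $\mu\sqrt n=2\lambda\sqrt{gk}\le\frac12$.

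For a positive solution of (3), put $t=\tau/\rho$ and $S=1+gt$. Eliminating $a$ and $b$ gives
$$q^2=2\mu^2t/S,\qquad \gamma p^2=\mu^2(n-t/g).\tag{4}$$
Thus $t=k$ if $g=1$, and $t<k$ if $g\ge2$. For $g\ge2$, put $\theta=q/p$. Then $b/a=\theta S$ and $\beta/\alpha=\theta S^2$, so
$$\theta=\frac{2\nu}{1+\nu},\qquad \theta^2=\frac{2\gamma(1-1/S)}{k-t},\qquad \theta S^2=1+\frac{gu}\alpha.\tag{5}$$

## B Pretraining

### B.1 Main result

A *splitting* of the symmetric network is a network $(A^\circ E^\top,EW^\circ)$, where $E\in\mathbb R^{m\times2g}$ is nonnegative, has at most one nonzero entry in each row, and satisfies $E^\top E=I$. A splitting has backbone $h=Eh^\circ$. Its logits and its value of $J$ equal those of the symmetric network.

**Theorem B.1.** Given a positive solution of (3), the global minimizers of $J$ are exactly the splittings of its symmetric network. In particular, (3) has at most one positive solution.

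*Proof.* For a kernel $w$, let $\xi(w)\in\mathbb R^{2g}$ list its mean response to the training samples of each label. By convexity and (2),
$$L(z;\ell)\ge L(z^\circ_\ell;\ell)-\langle Re_\ell,z-z^\circ_\ell\rangle,\tag{6}$$
with equality exactly when $z-z^\circ_\ell\in\operatorname{span}(\mathbf 1)$. Let $A_j$ be the $j$th column of $A$. Averaging (6) over the samples, we find a constant $C$, independent of $(A,W)$, such that
$$\begin{aligned}J(A,W)&\ge C+\sum_j\Big[\frac\lambda2\big(\|A_j\|^2+\|w_j\|^2\big)-\frac1{2g}\langle A_j,R\xi(w_j)\rangle\Big]\\&=C+\frac1{4g\mu}\sum_j\Big[\|\mu A_j-R\xi(w_j)\|^2+\mu^2\|w_j\|^2-\|R\xi(w_j)\|^2\Big].\end{aligned}$$
Lemma B.3 below gives $J\ge C$. The symmetric network attains $C$: it has equality in (6), its kernels are $\rho\hat w_\ell$, and (3) gives $\mu A^\circ_\ell=R\xi(w^\circ_\ell)$. Its splittings attain $C$ as well.

Conversely, a minimizer has equality everywhere. By Lemma B.3, each of its neurons $(A_j,w_j)$ is a nonnegative multiple of some $(A^\circ_\ell,w^\circ_\ell)$. So the minimizer is $(A^\circ E^\top,EW^\circ)$, where $E\ge0$ has at most one nonzero entry per row. In particular, $E^\top E$ is diagonal.

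Fix $\ell\in y$ and let $f=(E^\top E-I)(\rho e_\ell+\tau\mathbf 1_y)$. Equality in (6) says that $A^\circ f\in\operatorname{span}(\mathbf 1)$. The range of $A^\circ$ is $\mathbf 1^\perp$ and its kernel is $\operatorname{span}(\mathbf 1)$, so $f\in\operatorname{span}(\mathbf 1)$. Since $f$ vanishes outside $y$, it is zero. As $\tau>0$ and $y$ was arbitrary, $E^\top E=I$.

Finally, a second positive solution would give a symmetric minimizer of width $2g$. Comparing the supports of the kernels forces $E=I$, so the two solutions coincide. ∎

### B.2 Lemmas

**Lemma B.2 (Range of the parameters).** If $g\ge2$, every positive solution of (3) satisfies
$$gt<k,\qquad \mu^2n<p^2<2\mu^2n,\qquad \theta^2<2/k,\qquad \nu<1.$$
Moreover $\alpha=\Lambda+O(1)$ and $\rho^2\asymp\Lambda/\sqrt n$, with absolute constants.

*Proof.* By (4), $(g-1)p^2=\mu^2(k-t)$. So $p^2>\mu^2n$ is equivalent to $t<n$, that is, to $gt<k$. Also, (2) gives
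$$e^\alpha=1+g(1+\nu)(1/p-1).\tag{7}$$

Suppose $gt\ge k$. Then $p\le\mu\sqrt n\le\frac12$, so $\alpha\ge\log(g+1)$. Since $S\ge k+1$ and $2\gamma\ge1$, (5) gives $\theta^2\ge1/(k+1)$. Since $\theta\le2\nu\le2e^{-u}$, we get
$$u\le\log(2\sqrt{k+1})\le\tfrac32\log(k+1).$$
The function $g/\log(g+1)$ is increasing, so
$$(k+1)^{3/2}\le\theta S^2=1+gu/\alpha\le1+\tfrac32k.$$
This is false for $k\ge2$, because $(k+1)^{3/2}\ge\sqrt3\,(k+1)$. Hence $gt<k$.

It follows that $\gamma k<k-t<k$. This gives $p^2<2\mu^2n\le\frac12$ and $\theta^2<2/k\le1$, and hence $\nu<1$. Now (7) yields $e^\alpha-1\asymp g/p\asymp e^\Lambda$. Therefore $\alpha=\Lambda+O(1)$ and $\alpha\asymp\Lambda$. Finally, (3) gives $\rho^2=\alpha\mu/p$. ∎

**Lemma B.3 (One-neuron inequality).** For a positive solution of (3) and any $w\in\mathbb R^d$, we have $\|R\xi(w)\|\le\mu\|w\|$. Equality holds exactly for the nonnegative multiples of the vectors $\hat w_\ell$.

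*Proof.* For $\ell=(y,G)$, let $x_\ell$ be the mean of $\sigma(\langle w,v_{y,c}\rangle)$ over $c\in G$. Put
$$\tau_y=\sigma(\langle w,v_y\rangle),\qquad U_y=\sum_{\ell\in y}x_\ell,\qquad B_y=U_y+g\tau_y.$$
All these numbers are nonnegative, and $\xi_\ell=x_\ell+\tau_y$. By orthonormality and Cauchy–Schwarz,
$$\|w\|^2\ge N:=n\sum_\ell x_\ell^2+\sum_y\tau_y^2.$$
Equality holds exactly when $w$ is a nonnegative combination of features whose coefficients are constant on each group. Next,
$$\|R\xi\|^2=p^2\Big(\sum_\ell x_\ell^2-\frac1g\sum_yU_y^2\Big)+\frac{q^2}{2g}(B_+-B_-)^2.$$
We claim that
$$\mu^2N-\|R\xi\|^2=\frac{q^2}gB_+B_-+(p^2-\mu^2n)\sum_y\Big(U_y^2-\sum_{\ell\in y}x_\ell^2\Big)+\frac{\mu^2}S\sum_y(\tau_y-tU_y)^2.\tag{8}$$
Subtract the first two terms on the right from the left side. What remains for each $y$ is
$$(\mu^2n-\gamma p^2)U_y^2+\mu^2\tau_y^2-\frac{q^2}{2g}B_y^2.$$
By (4) and $S=1+gt$, this equals
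$$\mu^2\Big[\frac tgU_y^2+\tau_y^2-\frac{t(U_y+g\tau_y)^2}{gS}\Big]=\frac{\mu^2}S(\tau_y-tU_y)^2,$$
which proves (8).

The middle term of (8) vanishes when $g=1$. When $g\ge2$, its coefficient is positive by Lemma B.2. So all three terms are nonnegative. They vanish together exactly when at most one superclass is active, at most one $x_\ell$ in it is positive, and $\tau_y=tU_y$. ∎

**Lemma B.4 (Existence and convergence).** System (3) has a positive solution. From the initialization in Theorem 5.1, gradient descent with a sufficiently small step size $\eta$ converges to its symmetric network.

*Proof.* The initial network is a symmetric network with two additions. The head has a component along $\mathbf 1\mathbf 1^\top$, and each kernel has negative coordinates on all features outside the support of $w_\ell^\circ$. These additions do not affect the loss or its gradient, and they receive no loss gradient themselves. Each step multiplies them by $1-\eta\lambda\in(0,1)$, so they keep their signs and tend to zero.

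By Appendix A, the remaining parameters $x=(a,b,\rho,\tau)$ follow
$$x\leftarrow(1-\eta\lambda)x+\frac\eta{2g}\Big(p\rho,\ \ q(\rho+g\tau),\ \ \frac{\gamma pa+qb/(2g)}n,\ \ \frac{qb}2\Big),$$
so they stay positive. In the Euclidean norm inherited from $(A,W)$, this is gradient descent on the smooth coercive function $L(\alpha Pe_\ell+\beta Qe_\ell;\ell)+\frac\lambda2\|x\|^2$. For small $\eta$, the descent lemma shows that the iterates are bounded and the steps tend to zero. Every limit point is therefore a nonnegative solution of (3).

If such a solution has $\rho=0$, the last two equations force $x=0$. If it has $\rho>0$, all its entries are positive. By Theorem B.1 there are thus at most two limit points. Since the steps tend to zero, the iterates converge.

It remains to exclude the limit $0$. For $g\ge2$, each step multiplies the positive quantity $\sqrt\gamma\,a+\sqrt n\,\rho$ by at least
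$$1+\frac\eta{2g}\big(p\sqrt{\gamma/n}-\mu\big).$$
As $x\to0$ we have $p\to1$, while $\mu\sqrt n\le\frac12<\sqrt\gamma$. So this factor eventually exceeds $1$, a contradiction. For $g=1$, use $b/\sqrt2+\tau$ instead. Its factor is at least $1+\frac\eta2(q/\sqrt2-\mu)$, where $q\to1$ and $\mu\le\frac14$. ∎

## C Transfer

By Appendix B, every global minimizer is a splitting of the symmetric network given by the unique positive solution of (3).

### C.1 Proof of Theorem 5.1

Part 1 and the convergence claim follow from Theorem B.1 and Lemma B.4. By (1),
$$\frac1{2k}\sum_{y,c}y\,h(X_{y,c})=\frac{\rho S}{2g}Es,\qquad \frac1{2k}\sum_{y,c}y\,h(X^\varepsilon_{y,c})=\frac{\rho(1-\varepsilon gt)}{2g}Es.\tag{9}$$

*Part 2.* At $\varphi=\phi Es$, all easy margins equal $\phi\rho S$. By (9), this point is stationary for the probe's objective when
$$\lambda'\phi=\frac{\rho S}{2g(1+e^{\phi\rho S})}.$$
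This equation has a positive root, and by strict convexity that root gives the probe. Every hard margin equals $\phi\rho(1-\varepsilon gt)$, so the tolerance is $1/(gt)$.

*Part 3.* The intercept of an affine function cancels in its mean margin. By (9), its mean easy margin and mean hard margin cannot both be positive when $\varepsilon gt\ge1$.

*Part 4.* On a hard sample the pretrained logits are $\alpha Pe_\ell+b\rho(1-\varepsilon gt)Qe_\ell$. The largest logit in $y$ minus the largest in $-y$ is $\gamma\alpha+b\rho(1-\varepsilon gt)/g$. On an easy sample this difference is $\gamma\alpha+\beta/g>0$.

For $g=1$ we have $\gamma=0$ and $t=k$, so both tolerances are $1/k$. For $g\ge2$, the relation $b/a=\theta S$ gives
$$\varepsilon_{\rm keep}=\frac1{S-1}\Big(1+\frac{g-1}{\theta S}\Big),\qquad \varepsilon_{\rm probe}=\frac1{S-1}.\tag{10}$$
Lemma B.2 gives $S-1<k$. ∎

### C.2 Proof of Theorem 5.2

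We use (5) and Lemma B.2 throughout. Since $\omega=1$ and $\nu<1$, we have $u>0$. Thus $S^2>1/\theta>\sqrt{k/2}$, so $S\to\infty$.

Next, $(1-1/S)/k\le\theta^2<2/k$. Hence
$$u=\log\frac{2-\theta}\theta=\tfrac12\log k+O(1).$$
Together with $\alpha=\Lambda+O(1)$ and $\Lambda\ge\frac12\log k$, this gives
$$\theta S^2=(1+o(1))D,\qquad D\le g+1.$$
It follows that $t\le S/g=O(k^{1/4})=o(k)$, and so $\theta=(1+o(1))\sqrt{2\gamma/k}$. Therefore
$$S=(1+o(1))\Big(\frac k{2\gamma}\Big)^{1/4}\sqrt D.$$
Substitute this into (10). In $\varepsilon_{\rm keep}$, the summand $1/(S-1)=o(1)$ is negligible because $(g-1)/D\ge(g-1)/(g+1)\ge\frac13$. All the estimates are uniform in $g$ and $\lambda$. ∎

### C.3 Proof of Theorem 5.3

Here $n=1$. Lemma B.2 gives $t<1$, $\theta\to0$ and $\alpha=r\log k+O(1)$. The first equation in (5) then gives $\theta=(1+o(1))\kappa e^{-u}\sqrt{2/k}$. The other two become
$$1-\frac1S=(1+o(1))\kappa^2e^{-2u},\qquad u=\frac\alpha k(\theta S^2-1).\tag{11}$$

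Suppose $\kappa<1$. The second equation gives $u\ge-\alpha/k=-o(1)$, so the first shows that $S$ is bounded. The second then gives $u\to0$. Hence $1-1/S\to\kappa^2$, and $1/(S-1)\to\kappa^{-2}-1$.

Suppose $\kappa>1$. The first equation gives $u\ge\log\kappa-o(1)$, so the second forces $S\to\infty$. The first then gives $u\to\log\kappa$, and hence $\theta=(1+o(1))\sqrt{2/k}$. Therefore
$$S^2=(1+o(1))\frac{k^{3/2}\log\kappa}{\sqrt2\,r\log k}.$$
Apply (10). ∎

### C.4 Proof of Theorem 5.4

Kernel coordinates that are zero receive no gradient and stay zero. On the remaining coordinates the flow is smooth. Consider networks with $W=EW^\circ(\rho,\tau)$ and $\varphi=\phi Es$, and put $B=\rho+g\tau$. All training margins equal $\phi B$. Direct differentiation shows that the flow preserves this form. With $\psi=1/(1+e^{\phi B})$, it reads
$$\dot\phi=\frac{\psi B}{2g},\qquad \dot\rho=\frac{\psi\phi}{2k},\qquad \dot\tau=\frac{\psi\phi}2.$$
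The margin increases from $0$. It is unbounded, since otherwise $\dot\phi$ would stay bounded away from zero. So it reaches $M$.

Write $\rho_0$, $\tau_0=t\rho_0$ and $B_0=S\rho_0$ for the pretrained values. By (1), the tolerance is $\rho/(g\tau)$. We have $\tau-\tau_0=k(\rho-\rho_0)\ge0$ and $t\le k$. Hence $\tau/\rho\ge t$, with equality when $t=k$. This proves the first claim.

The quantity $B^2-(g^2+g/k)\phi^2$ is conserved. When $\phi B=M$, it gives $B^2(B^2-B_0^2)=(g^2+g/k)M^2$. Therefore
$$\max(B_0^2,\,gM)\le B^2\le B_0^2+\sqrt2\,gM.$$
For $g\ge2$, Lemma B.2 now yields $B^2/\rho_0^2\asymp S^2+\sqrt{gk}\,M/\Lambda$. Finally, $B-B_0=(1+gk)(\rho-\rho_0)$, so
$$\frac{\varepsilon_{\rm ft}}{1+\varepsilon_{\rm ft}}=\frac\rho B=\Big(1-\frac S{1+gk}\Big)\frac{\rho_0}B+\frac1{1+gk}.$$
The factor in parentheses lies in $[\frac25,1]$, because $S<k+1$. ∎

## D Noisy Patches

We now use patches of the kind considered by Hong et al. A sample has $\mathrm{poly}(d)$ patches, each carrying noise $\zeta\sim\mathcal N(0,\sigma_\zeta^2I)$ with $\sigma_\zeta\sqrt d=\log^{-10}d$. Let $s^*=s^*(d)\ge1$. Each feature of the clean sample is spread over $O(s^*)$ patches in expectation, with nonnegative amplitudes chosen independently of the noise. Its total amplitude divided by $s^*$ converges in $L^1$ to its clean amplitude, which is $1$ or $\varepsilon$. A hard sample may also contain one patch $\zeta^*\sim\mathcal N(0,\sigma_*^2I)$ with $\sigma_*\to0$.

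In the spirit of their bias rule, we set $\delta=\log^{-5}d$ and use the backbone
$$\tilde h_j(X)=\frac1{s^*}\sum_{x\in X}\sigma\big(\langle w_j,x\rangle-\delta\|w_j\|\big).$$

**Proposition D.1.** Fix $k,g,m,\lambda,\lambda',\omega$ and $\varepsilon\ne1/(gt)$. Draw equally many easy training samples from each subclass, pretrain $\tilde h$ to a global minimizer, and fit the linear probe. As $d\to\infty$, the easy test error tends to $0$ in probability. The hard test error tends in probability to $0$ if $\varepsilon<1/(gt)$, and to $1$ otherwise.

*Proof.* A feature patch with noise $\zeta$ has a response within $(\|\zeta\|+\delta)\|w_j\|$ of its clean response. A pure noise patch has response at most $(\|\zeta\|-\delta)_+\|w_j\|$. Gaussian concentration gives $\mathbb E(\|\zeta\|-\delta)_+\le e^{-\Omega(d)}$. So, apart from $\zeta^*$,
$$\|\tilde h(X)-h(X^{\rm clean})\|\le\Delta(X)\|W\|_F,$$
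where $\Delta$ does not depend on $W$ and $\mathbb E\Delta\to0$. The patch $\zeta^*$ occurs only at test time and is independent of $W$. It contributes at most $\|W\zeta^*\|$, whose conditional second moment is $\sigma_*^2\|W\|_F^2$.

Comparison with the zero network shows that the minimizers of both pretraining objectives satisfy $\frac\lambda2(\|A\|_F^2+\|W\|_F^2)\le\log(2g)$. The loss is Lipschitz in the logits, so on this ball the two objectives differ uniformly by $o_P(1)$. The noisy minimizer is thus $o_P(1)$-optimal for $J$.

Split $W=W_\parallel+W_\perp$ along the span of the features. Then
$$J(A,W)=J(A,W_\parallel)+\tfrac\lambda2\|W_\perp\|_F^2.$$
The first term is a continuous coercive function on a space that does not depend on $d$. Hence the noisy minimizer is within $o_P(1)$ of some splitting.

The two probe objectives then differ uniformly by $o_P(1)$ on a fixed ball containing their minimizers. By strong convexity, the two probes differ by $o_P(1)$. The test margins therefore converge in probability to $\phi\rho S>0$ on easy samples and to $\phi\rho(1-\varepsilon gt)\ne0$ on hard samples. ∎
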